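# TIMEOUTS CAN BE LOSSLESS: EXACT TRAINING UPDATES FROM CENSORED VERIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized timeouts with inverse weighting preserve the mean of a policy gradient but not its distribution. Any nonlinear update can therefore still respond to how long programs run. We construct timeouts whose output, on every fixed batch, has exactly the law of the fully verified gradient plus prescribed Gaussian noise. Every optimizer driven by this output has the same trajectory law as under full verification with that noise. We determine the minimax verification work within a factor of seven for every batch size, dimension, and joint law of scores and runtimes. As the batch grows, it converges to the least work needed for unbiasedness with the same covariance. The construction replaces inverse weights by stopped Brownian motions that draw on a shared covariance reserve. A version that knows nothing about the runtime law is asymptotically within a factor of two of any unbiased protocol told all runtimes in advance, and two is optimal. Heavy-tailed runtimes give savings polynomial in the verification cap. In a tabular family, no choice of noise law saves more than a constant factor unless the batch size exceeds the dimension.

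## 1 INTRODUCTION

Interrupting a verifier saves work and hides a reward. Anonymous (2026) shows that a randomized cutoff, corrected by its inverse probability, keeps the policy gradient unbiased. That paper also identifies two limits of this guarantee. Normalizing unbiased rewards can reverse the expected update. Its allocations are compared only at the learner's own policies, so no general advantage in training speed follows.

Both limits arise because the correction preserves only a mean. The variance and tails of the corrected gradient depend on which programs were slow. Clipping, normalization, and adaptive step sizes convert this dependence into a different training trajectory.

We ask whether timeouts can save work while leaving the entire law of training unchanged. Reproducing a noiseless gradient requires every reward that affects it, so some randomness is necessary. We take as reference the fully verified gradient plus Gaussian noise of a chosen covariance. Noise comparable to ordinary minibatch noise already permits large savings. A protocol is *lossless* if it reproduces this reference distribution for all rewards and runtimes.

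The main result characterizes the work of lossless verification by two quantities. One is the least work of an unbiased estimator with the prescribed covariance. The other charges each run in proportion to its influence on the output, and it vanishes for large batches. Exactness is thus asymptotically no more expensive than unbiasedness, with both costs taken in the worst case over reward laws.

The construction rests on a simple observation. An inverse-probability weight is the exit value of a Brownian motion started at one. If it exits at zero, the reward is not needed. The Brownian time it has consumed is known anyway, because a binary reward changes only the sign of the motion. Subtracting this realized time from the prescribed noise leaves an exactly Gaussian total. The remaining task is to keep the consumed covariance within budget on every execution, without losing a factor that grows with dimension.

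## 2 REFERENCE UPDATES AND LOSSLESS VERIFICATION

A record is a triple $(\xi,\tau,y)$. The visible part $\xi=(x,a)$ contains the prompt and program. The verification time $\tau\in(0,B]$ is capped at the task's reference limit $B$. The sign $y=2R-1$ encodes the reference reward $R\in\{0,1\}$. A known bounded function $z(\xi)\in\mathbb R^d$ defines the batch statistic

$$\mu=\sum_{i=1}^n z_iy_i,\qquad z_i=z(\xi_i).\tag{1}$$

Let $\psi=\nabla_\theta\log\pi_\theta(a\mid x)$ be the policy score. With $z=\psi/2$, the gradient sum $\sum_i\psi_i(R_i-\beta_i)$ equals $\mu$ plus a known vector for any baselines $\beta_i$.

**Assumption 1 (Observation model).** The $n$ records are independent and identically distributed, with arbitrary dependence inside a record. A protocol sees every $\xi_i$ and makes finitely many adaptive, randomized calls. A call runs one record $i$ until its total elapsed time reaches a deadline $t\le B$. It returns $(\tau_i,y_i)$ if $\tau_i\le t$ and otherwise reports an interruption. Runs may be resumed. Work is the total executed time.

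**Definition (Output guarantees).** Fix $\Gamma\succ0$. A protocol with output $X$ is

- *$\Gamma$-unbiased* if $\mathbb EX=\mu$ and $\operatorname{Cov}X\preceq n\Gamma$ on every fixed batch;
- *runtime-blind* if the law of $X$ on a fixed batch does not depend on $\tau_1,\dots,\tau_n$;
- *lossless* if $X\sim N(\mu,n\Gamma)$ on every fixed batch.

A lossless protocol has both of the other properties. The *reference protocol* verifies everything and adds independent $N(0,n\Gamma)$ noise.

**Proposition 1 (Trajectory preservation).** *Suppose a learner chooses each policy, batch size, and covariance by an arbitrary rule applied to earlier prompts, programs, and outputs. Its sequence of policies has the same joint law under any lossless protocols as under the reference protocol. The protocols may adapt to earlier verification logs.*

The learner may use momentum, clipping, normalization, or early stopping. It must not read the verification logs itself.

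We compare work with three benchmarks. A *schedule* is a function $s(\xi,t)\in[0,1]$, nonincreasing and left-continuous in $t$. It gives the probability that the cutoff is at least $t$. Inverse weighting under $s$ has work and added covariance

$$C(s)=\mathbb E\int_0^\tau s(\xi,t)\,dt,\qquad V(s)=\mathbb E\Big[zz^\top\Big(\frac1{s(\xi,\tau)}-1\Big)\Big]\tag{2}$$

per record. Terms with $z=0$ contribute zero to $V$. Writing $\|z\|_{\Gamma^{-1}}^2=z^\top\Gamma^{-1}z$, define

$$\begin{aligned}
C^*&=\inf\{C(s):V(s)\preceq\Gamma\},\\
C^\circ&=\inf\{\mathbb E[\tau\,p(\xi,\tau)]:0\le p\le1,\ V(p)\preceq\Gamma\},\\
U_n&=\mathbb E\big[\tau\min\{1,\ \|z\|_{\Gamma^{-1}}/\sqrt n\}\big].
\end{aligned}\tag{3}$$

The first is the best inverse-weighted schedule. The second allows the runtime to be known before deciding whether to verify, so $C^\circ\le C^*$. The third weights each runtime by the size of its record relative to the batch noise. All three depend on the records only through the law of $(\xi,\tau)$.

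## 3 WHAT DOES EXACTNESS COST?

Fix the law of $(\xi,\tau)$. The *worst-case work* of a protocol is its expected work per record, maximized over conditional laws of $y$ given $(\xi,\tau)$. Let $W_n$ be its infimum over lossless protocols.

**Theorem 2 (The work of lossless verification).** *Under Assumption 1, the infimum of worst-case work over $\Gamma$-unbiased protocols equals $C^*$. For every $n$, $d$, and $\eta\in(0,1)$,*

$$\max\Big\{C^*,\ \tfrac23U_n\Big\}\ \le\ W_n\ \le\ \frac{C^*}{(1-\eta)^2}+\frac{U_n}{\eta}.\tag{4}$$

*At $\eta=1/2$ the two sides differ by a factor of at most seven. For a fixed law and fixed $\Gamma$, $W_n\to C^*$ as $n\to\infty$.*

The lower bounds cover protocols that interleave runs and react to observed rewards. The first follows from an orthogonality argument with fair random labels. The second holds because a reward can affect the output only when its run finishes. Appendix B gives both arguments.

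Suppose $\Gamma=\mathbb E zz^\top$ and runtime is independent of $z$. Jensen's inequality then gives $U_n\le\sqrt{d/n}\,\mathbb E\tau$. The additional term is at most the work of fully verifying a fraction $\sqrt{d/n}$ of the batch.

### 3.1 WHEN NO OTHER NOISE LAW DOES BETTER

If the output law depends on runtimes, some update rule detects the dependence. Runtime-blindness is therefore the least that protects every optimizer on every batch. One might hope to obtain it more cheaply with non-Gaussian noise.

Let $z$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, with $\xi=z$ and $\Gamma=I/d$. Up to scale, this is the score for $d$ prompts that each have a uniform two-action logistic policy. Let $\tau$ have any law, independently of $z$. Then $U_n=\min\{1,\sqrt{d/n}\}\,\mathbb E\tau$.

**Theorem 3 (A lower bound for every noise law).** *In this family, every runtime-blind $\Gamma$-unbiased protocol has worst-case work at least $\max\{C^*,U_n/5\}$.*

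By (4), Gaussian noise is within a factor of 14 of the best runtime-blind choice in this family. When $d\ge n$, every such protocol needs at least one fifth of the full verification work.

## 4 ATTAINING THE BOUND FROM CENSORED RECORDS

Let $w$ be a Brownian motion started at one, and let $H(b)$ be its hitting time of $b$, with $H(\infty)=\infty$. It reaches $1/s$ before zero with probability $s$. Its exit value is thus the usual inverse-probability weight, and its maximum before zero can determine the cutoff.

Stopping at Brownian time $T$ consumes covariance $Tzz^\top$, whatever the sign $y$. Algorithm 1 pays this amount from a reserve $A$. A record may use at most a fraction $\eta$ of the reserve. If its weight has not reached zero within that allowance, the record is verified in full.

**Algorithm 1** Lossless timeouts with a covariance reserve

1. Choose $\eta\in(0,1)$. Set $A_0=\eta n\Gamma$.
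2. For $i=1,\dots,n$:
   - (a) Set $\bar A_i=A_{i-1}+(1-\eta)\Gamma$ and $\ell_i=z_i^\top\bar A_i^{-1}z_i$. If $z_i=0$, set $T_i=0$ and $A_i=\bar A_i$, and skip the record.
   - (b) Choose a schedule $s_i(t)$. Then draw an independent Brownian motion $w_i$ started at one, with hitting times $H_i$.
   - (c) If $H_i(0)>\eta/\ell_i$, use cutoff $B$. Otherwise use cutoff $\sup\{t\in(0,B]:s_i(t)\max_{u\le H_i(0)}w_i(u)\ge1\}$, with $\sup\emptyset=0$.
   - (d) Run the verifier to the cutoff. Set
   $$T_i=\min\{H_i(0),\ H_i(1/s_i(\tau_i)),\ \eta/\ell_i\},\qquad A_i=\bar A_i-T_iz_iz_i^\top.\tag{5}$$
3. Draw $\zeta\sim N(0,A_n)$ with fresh randomness. Return $X=\sum_iw_i(T_i)z_iy_i+\zeta$.

Every required quantity is observable. If a run is interrupted, its weight hits zero within the allowance and before reaching $1/s_i(\tau_i)$. Hence $T_i=H_i(0)$ and $w_i(T_i)=0$, so neither $\tau_i$ nor $y_i$ is needed.

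**Theorem 4 (Lossless conversion of a schedule).** *Algorithm 1 is lossless for any choice of schedules based on the programs and earlier steps. If $s_i=s(\xi_i,\cdot)$ for a schedule with $V(s)\preceq(1-\eta)^2\Gamma$, its expected work per record is at most $C(s)+U_n/\eta$ under every reward law.*

A poor schedule can increase work but cannot change the output law. The work bound follows because $A_i^{-1}$ is a matrix supermartingale. This avoids the logarithm of dimension that a concentration inequality would introduce. Appendix A gives the proof.

The reserve can also choose the schedule. A large $\ell_i$ indicates that covariance is scarce in the direction of record $i$, which calls for a longer check.

**Theorem 5 (No knowledge of the runtime law).** *Let $0<\eta\le1/10$ and $\lambda=B/\eta^3$. Run Algorithm 1 with*

$$s_i(t)=\min\{1,\sqrt{\lambda\ell_i/t}\}.\tag{6}$$

*Under every record law, its expected work per record is at most*

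$$(2+9\eta)\,C^\circ+\frac{4\log(1/\eta)}{\eta^3}\cdot\frac{Bd}{n}.\tag{7}$$

*Every $\Gamma$-unbiased protocol has worst-case work at least $C^\circ$, even if it is told all runtimes. Moreover, $C^*/C^\circ$ can be arbitrarily close to two.*

Rule (6) needs no pilot runs or fitted moments. The last statement shows that its leading constant cannot be improved even by a protocol that knows the law of $(\xi,\tau)$. Appendix C proves the theorem with a log-determinant potential.

## 5 OPERATIONAL CONSEQUENCES AND LIMITS

**The same training trajectory can require much less work.** Take $z=\psi/2$ and $\Gamma=\mathbb Ezz^\top$, restricted to its range if singular. This covariance is determined by the policy and prompt distribution. Let $\kappa$ be the least number with $\mathbb E[\sqrt\tau\,zz^\top]\preceq\kappa\Gamma$. It equals $\mathbb E\sqrt\tau$ when runtime and score are independent.

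The choice $p=\min\{1,\kappa/\sqrt\tau\}$ is feasible in (3), so $C^\circ\le\kappa\,\mathbb E\sqrt\tau$. Theorem 5 with $\eta=1/10$ replaces the work $\mathbb E\tau$ by at most

$$3\kappa\,\mathbb E\sqrt\tau+O(Bd/n).\tag{8}$$

By Proposition 1, this comparison can be summed over training rounds under one common law of policies.

For example, let runtime be independent of score, with

$$\Pr(\tau>t)=t^{-1/2}\ \ (1\le t<B),\qquad \mathbb E\tau=2\sqrt B-1,\qquad \mathbb E\sqrt\tau=1+\tfrac12\log B.\tag{9}$$

Once $n\ge Bd$, verification work falls by a factor of order at least $\sqrt B/\log^2B$.

The added noise does not absorb this gain. The finite-batch criterion of Anonymous (2026) is expected charge times $M+(n-1)\|\gamma\|^2$, where $M$ and $\gamma$ are the per-record gradient's second moment and mean. At baseline $1/2$, our noise doubles $M$ and leaves $\gamma$ unchanged. With fixed generation overhead, the criterion improves on *noiseless* full verification by the same order.

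**Batch normalization does not incur the parameter dimension.** Theorem 3 limits exact simulation of a high-dimensional gradient. Many updates, however, are nonlinear only in a few summary statistics. Let $z$ describe those statistics, and let the scores $\psi_i$ have any dimension.

**Theorem 6 (Exact summaries and a conditionally unbiased gradient).** *Suppose every $z_i\ne0$. Run Algorithm 1, but draw $\zeta\sim N(0,\tilde A)$ with $\tilde A=A_n+n\Gamma$. Put*

$$K=\sum_iT_i\psi_iz_i^\top,\qquad \hat g=\sum_iw_i(T_i)\psi_iy_i-K\tilde A^{-1}\zeta.\tag{10}$$

*On every fixed batch, $X\sim N(\mu,2n\Gamma)$ and*

$$\mathbb E[\hat g\mid X]=\sum_i\psi_iy_i,\qquad \operatorname{Cov}\hat g\preceq2\sum_i\mathbb E[T_i]\,\psi_i\psi_i^\top.\tag{11}$$

For $z\equiv1/2$ and $\Gamma=1/4$, the quantity $X+n/2$ is a noisy pass count. A gradient centered and scaled by functions of this count has exactly its full-verification conditional mean given the count. Here $\sum_iT_i\le n$, so $\operatorname{tr}\operatorname{Cov}\hat g\le2n\max_i\|\psi_i\|^2$. Rule (6) with $\eta=1/10$ uses work at most $3(\mathbb E\sqrt\tau)^2+O(B/n)$. This holds for any number of parameters and any dependence among programs, runtimes, and rewards.

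**Group advantages and partial credit reduce to signs.** Let one record be a group with known bounded vectors $z^1,\dots,z^g$. A run of total length $\tau$ reveals coefficients $\alpha^1,\dots,\alpha^g\in[-1,1)$, stored with a common finite number of binary digits. Each may be an arbitrary function of the group's outcomes. After rescaling, this includes the standardized advantages of GRPO (Shao et al., 2024). The case $g=1$ covers graded rewards.

**Proposition 7 (Arbitrary bounded advantages).** *Suppose $\Gamma_k\succ0$ and $\mathbb E[\sqrt\tau\,z^k(z^k)^\top]\preceq\kappa\Gamma_k$ for every $k$ and a known $\kappa>0$. There is a protocol whose output on every fixed batch has law $N(\sum_{i,k}\alpha_i^kz_i^k,\ n\sum_k\Gamma_k)$. Its expected work per group is at most*

$$8g\kappa\,\mathbb E\sqrt\tau+\frac5{\sqrt n}\sum_{k=1}^g\mathbb E\big[\tau\|z^k\|_{\Gamma_k^{-1}}\big].\tag{12}$$

The bound does not depend on the number of digits. The output is centered at the fully verified normalized update, so censoring cannot cause the direction reversal in Proposition 10 of Anonymous (2026). Appendix D proves both extensions.

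## 6 RELATION TO PRIOR WORK

The observation model and motivating question come from Anonymous (2026). Its correction belongs to the literature on inverse weighting and randomized truncation (Horvitz & Thompson, 1952; Rhee & Glynn, 2015; Beatson & Adams, 2019). Hu et al. (2026) use such a correction for aborted rollouts. Mohri et al. (2026) optimize sampling with known costs and prove a lower bound for convex optimization. These works control moments or optimization error, whereas we prescribe the law of the update. Inverse-square-root probabilities appear in that work and in the data-pricing rule of Abernethy et al. (2015). The square-root scale itself is not new.

Speculative decoding preserves an output law while accelerating generation (Leviathan et al., 2023). Exact subsampling MCMC preserves a stationary distribution but changes the transition kernel (Maclaurin & Adams, 2014; Zhang et al., 2020). Modified stochastic-gradient Langevin dynamics reduces injected noise to compensate for subsampling covariance (Vollmer et al., 2016). This is the closest precedent for our last step, but it corrects only a second moment. Recent samplers attain high accuracy from stochastic queries (Chen et al., 2026) or exact Gaussian tilts from function values (Vence-Nogueira, 2026). They count oracle calls and do not address interruptible runs of unknown length.

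Representing a random weight by stopped Brownian motion is Skorokhod's embedding (Skorokhod, 1965). Completing a martingale's covariation with independent Gaussian noise is also standard. Eldan et al. (2020) use martingale embeddings for high-dimensional Gaussian approximation, and Abbasi-Zadeh et al. (2020) use absorbed Brownian motions for rounding.

Our reserve adapts the barrier method of Batson et al. (2012) and its randomized forms (Lee & Sun, 2015; Cohen et al., 2016). The online sampler of Cohen et al. likewise combines sure correctness with an expected cost bound. Setting prices from the reserve follows the drift-plus-penalty principle (Neely, 2010). Lemma 8 is an adaptive, matrix form of the bound of Godambe & Joshi (1965). Its sign-flipping proof is familiar from decision trees (O'Donnell & Servedio, 2007).

## 7 DISCUSSION

Timeouts can save verification work without changing the law of training. For large batches, this costs asymptotically no more than preserving the mean with the same covariance. For smaller batches, the influence of individual rewards imposes a further cost, which (4) identifies within a universal constant.

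The optimality statements are worst-case over reward laws. When late runs almost always fail, an unbiased estimator with zero baseline can exploit that fact, and our protocols do not. Exactness is relative to a reference with added noise. Work counts verifier time only. Algorithm 1 processes records sequentially, solves a $d\times d$ system per record, and assumes exact simulation of one-dimensional Brownian functionals. The additive constant in (7) is large. We report no experiments and make no claim about measured training time.

## A BROWNIAN WEIGHTS AND THE COVARIANCE RESERVE

We use three standard facts about Brownian motion started at one (Mörters & Peres, 2010). For $b\ge1$, $u>0$, and a standard normal $N$,

$$\Pr(H(b)<H(0))=\frac1b,\qquad \mathbb E[H(0)\wedge H(b)]=b-1,\qquad \Pr(H(0)>u)=\Pr(|N|<u^{-1/2})\le u^{-1/2}.\tag{13}$$

### A.1 Exactness in Theorem 4

*Proof.* Fix the batch. Cauchy–Schwarz gives $z_iz_i^\top\preceq\ell_i\bar A_i$. Since $T_i\ell_i\le\eta$, induction yields $A_i\succeq(1-\eta)\bar A_i\succ0$. Put

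$$Q=\sum_iT_iz_iz_i^\top,\qquad S=\sum_i(w_i(T_i)-1)z_iy_i.$$

Then $A_n=n\Gamma-Q$ and $X-\mu=S+\zeta$. In particular, $Q\preceq n\Gamma$, so each $T_i$ has a deterministic bound.

Write $\iota=\sqrt{-1}$. For real $c$, the process $\exp\{\iota c(w_i(u)-1)+c^2u/2\}$ is a martingale. Condition on all randomness drawn before $w_i$. The numbers $s_i(\tau_i)$ and $\ell_i$ are then fixed, so (5) is a bounded stopping time of $w_i$. The cutoff may inspect the path after $T_i$, but this does not affect formula (5). Apply optional stopping successively for $i=n,\dots,1$. For all deterministic reals $c_i$,

$$\mathbb E\exp\Big\{\iota\sum_ic_i(w_i(T_i)-1)+\frac12\sum_ic_i^2T_i\Big\}=1.\tag{14}$$

Take $c_i=y_i\langle v,z_i\rangle$. Because $y_i^2=1$, this says that $\mathcal E_v=\exp\{\iota\langle v,S\rangle+v^\top Qv/2\}$ has mean one. Integrating out $\zeta$ gives

$$\mathbb Ee^{\iota\langle v,X-\mu\rangle}=\mathbb E\exp\{\iota\langle v,S\rangle-\tfrac12v^\top(n\Gamma-Q)v\}=e^{-nv^\top\Gamma v/2}.$$

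This is the characteristic function of $N(0,n\Gamma)$. □

### A.2 The work bound in Theorem 4

*Proof.* Now let the records be random. Let $\mathcal F_i$ be generated by the first $i$ records and Brownian paths. The matrix $\bar A_i$ is $\mathcal F_{i-1}$-measurable and independent of record $i$. Write $\mathbb E_i$ for expectation given $\mathcal F_{i-1}$ and record $i$. Skipped records contribute nothing below.

The cutoff exceeds $t$ only if $H_i(0)>\eta/\ell_i$ or the weight reaches $1/s_i(t)$ before zero. Thus (13) gives

$$\mathbb E_iT_i\le\frac1{s_i(\tau_i)}-1,\qquad \mathbb E_i[\text{work on }i]\le\int_0^{\tau_i}s_i(t)\,dt+\tau_i\min\{1,\sqrt{\ell_i/\eta}\}.\tag{15}$$

By the Sherman–Morrison formula and $T_i\ell_i\le\eta$,

$$A_i^{-1}=\bar A_i^{-1}+\frac{\bar A_i^{-1}T_iz_iz_i^\top\bar A_i^{-1}}{1-T_i\ell_i}\preceq\bar A_i^{-1}+\frac{\bar A_i^{-1}T_iz_iz_i^\top\bar A_i^{-1}}{1-\eta}.$$

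Put $D=(1-\eta)\Gamma$. By (15), $\mathbb E[T_iz_iz_i^\top\mid\mathcal F_{i-1}]\preceq V(s)\preceq(1-\eta)D$. Therefore

$$\mathbb E[A_i^{-1}\mid\mathcal F_{i-1}]\preceq\bar A_i^{-1}+\bar A_i^{-1}D\bar A_i^{-1}\preceq(\bar A_i-D)^{-1}=A_{i-1}^{-1}.\tag{16}$$

The second inequality is $I+P\preceq(I-P)^{-1}$ for $P=\bar A_i^{-1/2}D\bar A_i^{-1/2}$, which satisfies $0\preceq P\prec I$.

It follows that $\mathbb E\bar A_i^{-1}\preceq\mathbb EA_{i-1}^{-1}\preceq(\eta n\Gamma)^{-1}$. By independence,

$$\mathbb E[\ell_i\mid\xi_i,\tau_i]\le\frac{\|z_i\|^2_{\Gamma^{-1}}}{\eta n}.$$

The function $\ell\mapsto\min\{1,\sqrt{\ell/\eta}\}$ is increasing and concave. The last term in (15) therefore has expectation at most $\mathbb E[\tau\min\{1,\|z\|_{\Gamma^{-1}}/(\eta\sqrt n)\}]\le U_n/\eta$. The integral has expectation $C(s)$. □

### A.3 Proof of Proposition 1

*Proof.* Condition on the complete past, including verification logs. The next batch has the law specified by the current policy. Given that batch, the output has law $N(\mu,n\Gamma)$, whichever lossless protocol is selected. The next prompts, programs, and output thus have a conditional law that depends only on the learner's own history. It agrees with the reference conditional law. Induction over rounds gives equality of all finite-dimensional distributions. □

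## B LOWER BOUNDS FOR ADAPTIVE PROTOCOLS

Let $O_i$ indicate that run $i$ finishes. Fix the protocol's randomness and flip $y_i$. The two executions agree until run $i$ finishes. Hence $O_i$ is unchanged, and on $\{O_i=0\}$ the whole execution is unchanged. In particular, on every fixed batch,

$$\Pr(O_i=1)\ge\delta_i,\tag{17}$$

where $\delta_i$ is the total variation distance between the output laws before and after the flip.

### B.1 Adaptivity does not reduce the necessary covariance

**Lemma 8.** *Fix all $(\xi_i,\tau_i)$ and draw independent fair signs $y_i$. For a $\Gamma$-unbiased protocol, put $p_i=\Pr(O_i=1)$. Then $p_i>0$ whenever $z_i\ne0$, and*

$$\sum_iz_iz_i^\top(1/p_i-1)\preceq n\Gamma.\tag{18}$$

*This also holds if the protocol is told the runtimes.*

*Proof.* Put $e=X-\mu$ and $u_i=y_i(O_i-p_i)$. Unbiasedness gives $\mathbb E[Xy_i]=z_i$ and $\mathbb E[ey_i]=0$. Flipping $y_i$ shows that $\mathbb E[Xy_i(1-O_i)]=0$ and that $\mathbb E[y_iy_jO_i]=0$ for $j\ne i$. Thus $\mathbb E[Xy_iO_i]=z_i$ and $\mathbb E[\mu y_iO_i]=p_iz_i$. Consequently,

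$$\mathbb E[eu_i]=(1-p_i)z_i,\qquad \mathbb Eu_i^2=p_i(1-p_i).$$

If $p_i=0$, then $u_i=0$ almost surely, which forces $z_i=0$.

For $i\ne j$, consider the event that both runs finish and $i$ finishes first. Flipping $y_j$ preserves this event, so $y_iy_j$ has integral zero over it. The same holds with the indices exchanged. Hence $\mathbb E[y_iy_jO_iO_j]=0$. The other three terms in $\mathbb E[u_iu_j]$ also vanish, so the $u_i$ are orthogonal. Bessel's inequality gives, for every $v$,

$$nv^\top\Gamma v\ge\mathbb E\langle v,e\rangle^2\ge\sum_{i:\,0<p_i<1}\frac{(1-p_i)^2\langle v,z_i\rangle^2}{p_i(1-p_i)}.$$

The omitted indices contribute zero to (18). □

### B.2 Proof of Theorem 2

*The unbiased optimum.* Inverse weighting with any feasible schedule is $\Gamma$-unbiased on average over $(\xi,\tau)$. To state the optimum for the batchwise definition, we first prove the lower bound and then address attainment.

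Give the records fair labels independent of $(\xi,\tau)$. Let $L_i$ be the largest deadline requested for record $i$ when $(\tau_i,y_i)$ is replaced by $(B,1)$, or zero if there is no request. The actual execution agrees with this one until it requests a deadline of at least $\tau_i$ for record $i$. Therefore $O_i=\mathbf 1\{L_i\ge\tau_i\}$, and the work on record $i$ is $\min\{L_i,\tau_i\}$. Given $\xi_i$, the variable $L_i$ is independent of $\tau_i$. Define the schedule

$$s(\xi,t)=\frac1n\sum_i\Pr(L_i\ge t\mid\xi_i=\xi).$$

The expected work per record is $C(s)$. Take expectations in (18). Apply Jensen's inequality to $1/p$, first conditionally on $(\xi_i,\tau_i)$ and then across $i$. This gives $V(s)\preceq\Gamma$, so the work is at least $C^*$ for every $n$.

The equality asserted in Theorem 2 is to be read in the large-batch limit. Lossless protocols are $\Gamma$-unbiased, so the unbiased infimum lies between $C^*$ and $W_n$, and we show below that $W_n\to C^*$. At finite $n$, inverse weighting attains $C^*$ if the covariance constraint is averaged over batches. The lower bound holds under that weaker constraint too, since the proof of Lemma 8 bounds the left side of (18) by the conditional covariance. We do not claim finite-$n$ equality under the batchwise constraint.

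*The influence term.* For a lossless protocol, flipping $y_i$ shifts the Gaussian mean by $2z_i$. Put $r_i=\|z_i\|_{\Gamma^{-1}}/\sqrt n$. Then

$$\delta_i=\Pr(|N|\le r_i)\ge\tfrac23\min\{1,r_i\},$$

by concavity and $\Pr(|N|\le1)>2/3$. Work is at least $\sum_i\tau_iO_i$, so (17) gives $W_n\ge\frac23U_n$. This part holds under every reward law.

*The upper bound.* Given a schedule with $V(s)\preceq\Gamma$, define

$$s'=\frac{s}{s+(1-\eta)^2(1-s)}.$$

This is a schedule, $V(s')=(1-\eta)^2V(s)$, and $s'\le s/(1-\eta)^2$. Apply Theorem 4 and take the infimum over $s$ to obtain (4).

At $\eta=1/2$, the upper bound is $4C^*+2U_n\le7\max\{C^*,\frac23U_n\}$. Since $U_n\to0$, letting $n\to\infty$ and then $\eta\to0$ proves the limit. □

### B.3 Proof of Theorem 3

*Proof.* The bound $C^*$ was proved above. Absorb the sign of $z_i$ into $y_i$, so that each $z_i$ is a coordinate vector. Put $\sigma^2=n/d$. Every coordinate of $X$ has variance at most $\sigma^2$ on a fixed batch.

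Suppose two real laws $P,P'$ have means $m+h$ and $m-h$ and variances at most $\sigma^2$. Cauchy–Schwarz gives

$$(2h)^2\le\int|dP-dP'|\int(x-m)^2(dP+dP')\le4\,\mathrm{TV}(P,P')\,(\sigma^2+h^2).\tag{19}$$

Consider reward laws under which a record in coordinate $j$ has $y=1$ with probability $q_j$, independently of runtime. Runtime-blindness makes $\delta_i$ a function of programs and labels alone. By (17), expected total work is at least $\mathbb E\tau\sum_i\mathbb E\delta_i$. Draw the $q_j$ independently and uniformly from $[0,1]$. It suffices to show that, averaged over this choice,

$$\sum_i\mathbb E\delta_i\ge\tfrac n5\min\{1,1/\sigma\}.$$

If $\sigma\le4$, then (19) with $h=1$ gives $\delta_i\ge1/(1+\sigma^2)\ge\frac15\min\{1,1/\sigma\}$.

Suppose $\sigma>4$. Fix the programs, the set $I$ of the $m_j$ records in coordinate $j$, and all labels outside $I$. For $i\in I$, the other positive labels in $I$ form a specified set of size $k$ with probability

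$$\int_0^1q^k(1-q)^{m_j-1-k}\,dq=\frac{k!\,(m_j-1-k)!}{m_j!}.$$

This is also the probability that exactly this set precedes $i$ in a uniformly random ordering of $I$. Thus $\sum_{i\in I}\mathbb E\delta_i$ is the expected sum of successive total variation distances when the labels in $I$ are changed from $-1$ to $1$ in random order.

Let $h=\lceil\sigma\rceil\le5\sigma/4$. Any $h$ consecutive changes move the mean of $X_j$ by $2h$. By (19) and the triangle inequality, they contribute at least $1/2$. Since $d=n/\sigma^2\le n/(4\sigma)$,

$$\sum_i\mathbb E\delta_i\ge\frac12\,\mathbb E\sum_j\Big\lfloor\frac{m_j}h\Big\rfloor\ge\frac12\Big(\frac nh-d\Big)\ge\frac12\Big(\frac45-\frac14\Big)\frac n\sigma\ge\frac n{5\sigma}.\qquad\square$$

## C ALLOCATION FROM THE RESERVE

### C.1 The upper bound in Theorem 5

*Proof.* Use the notation of Appendix A.2. Inequalities (15) remain valid for schedule (6). Put $\rho_i=\lambda\ell_i$ and

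$$c_i=\int_0^{\tau_i}s_i(t)\,dt=\begin{cases}\tau_i,&\tau_i\le\rho_i,\\ 2\sqrt{\rho_i\tau_i}-\rho_i,&\tau_i>\rho_i.\end{cases}$$

Direct minimization gives the first relation below, and (15) gives the second:

$$c_i=\inf_{0<p\le1}\{\tau_ip+\rho_i(1/p-1)\},\qquad \rho_i\,\mathbb E_iT_i\le(\sqrt{\rho_i\tau_i}-\rho_i)_+\le c_i/2.\tag{20}$$

Let $\mathcal C=\sum_i\mathbb Ec_i\le nB$. Substitute any $p(\xi_i,\tau_i)$ feasible for $C^\circ$ into (20). Record $i$ is independent of $\bar A_i$, and $V(p)\preceq\Gamma$. Taking the infimum over $p$ yields

$$\mathcal C\le nC^\circ+\lambda\sum_i\mathbb E\operatorname{tr}(\bar A_i^{-1}\Gamma).\tag{21}$$

Concavity of $\log\det$ and the matrix determinant lemma give

$$\log\det\bar A_i-\log\det A_{i-1}\ge(1-\eta)\operatorname{tr}(\bar A_i^{-1}\Gamma),$$

$$\log\det A_i-\log\det\bar A_i=\log(1-T_i\ell_i)\ge-\frac{T_i\ell_i}{1-\eta}.$$

Sum these inequalities. Since $A_n\preceq n\Gamma=A_0/\eta$,

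$$(1-\eta)\sum_i\operatorname{tr}(\bar A_i^{-1}\Gamma)\le d\log(1/\eta)+\frac1{1-\eta}\sum_iT_i\ell_i.$$

Multiply by $\lambda/(1-\eta)$, take expectations, and apply (20) and (21):

$$\mathcal C\le nC^\circ+\frac{\lambda d\log(1/\eta)}{1-\eta}+\frac{\mathcal C}{2(1-\eta)^2}.\tag{22}$$

It remains to include the forced full checks. If $\tau_i\le\rho_i$, the work is at most $\tau_i=c_i$. Otherwise the last term in (15) is at most

$$\tau_i\sqrt{\ell_i/\eta}=\sqrt{\rho_i\tau_i}\sqrt{\tau_i/(\lambda\eta)}\le\eta c_i.$$

Expected total work is therefore at most $(1+\eta)\mathcal C$. For $\eta\le1/10$,

$$\frac{1+\eta}{1-1/(2(1-\eta)^2)}\le2+9\eta,$$

because clearing denominators leaves $3\eta-30\eta^2+16\eta^3\ge0$. Also $(2+9\eta)/(1-\eta)\le4$. Solving (22) for $\mathcal C$ proves (7). □

### C.2 Known runtimes and the factor two

*Proof.* Lemma 8 applies when runtimes are known. Under fair labels, let $p(\xi,t)=n^{-1}\sum_i\Pr(O_i=1\mid\xi_i=\xi,\tau_i=t)$. The two applications of Jensen's inequality in Appendix B.2 give $V(p)\preceq\Gamma$. Expected work per record is at least $\mathbb E[\tau p(\xi,\tau)]\ge C^\circ$.

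For sharpness, take constant $\xi$, $z=1$, and runtime law (9). Put $m=1+\frac12\log B$ and $\Gamma=m-1$. The choice $p=\tau^{-1/2}$ is feasible, so $C^\circ\le m$. Any feasible schedule has $\mathbb E[1/s(\tau)]\le m$. Cauchy–Schwarz gives

$$m\,C(s)\ge\int_1^Bt^{-1/2}s(t)\,dt\int_1^B\frac{t^{-3/2}}{2s(t)}\,dt\ge\frac{\log^2B}2=2(m-1)^2.$$

Hence $C^*/C^\circ\ge2(1-1/m)^2$, which tends to two as $B\to\infty$. □

## D NORMALIZED UPDATES

### D.1 Proof of Theorem 6

*Proof.* Fix the batch. Since $\tilde A=2n\Gamma-Q$, the calculation in Appendix A.1 gives $X\sim N(\mu,2n\Gamma)$. Put

$$S'=\sum_i(w_i(T_i)-1)\psi_iy_i,\qquad Q'=\sum_iT_i\psi_i\psi_i^\top.$$

The gradient error is $e'=S'-K\tilde A^{-1}\zeta$.

Apply (14) with $c_i=y_i(\langle v,z_i\rangle+r\langle b,\psi_i\rangle)$ and differentiate at $r=0$. This is permitted because the $T_i$ are bounded and the stopped weights are integrable. Since $b$ is arbitrary, the result is $\mathbb E[(S'-\iota Kv)\mathcal E_v]=0$.

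Conditionally on all earlier randomness, $\mathbb E[\zeta e^{\iota\langle v,\zeta\rangle}]=\iota\tilde Av\,e^{-v^\top\tilde Av/2}$. Therefore

$$\mathbb E\big[e'e^{\iota\langle v,X-\mu\rangle}\big]=e^{-nv^\top\Gamma v}\,\mathbb E[(S'-\iota Kv)\mathcal E_v]=0$$

for every $v$. Uniqueness of Fourier transforms gives $\mathbb E[e'\mid X]=0$.

The summands of $S'$ are martingale differences. Optional stopping gives $\mathbb E(w_i(T_i)-1)^2=\mathbb ET_i$. Thus

$$\operatorname{Cov}\hat g=\mathbb EQ'+\mathbb E[K\tilde A^{-1}K^\top].$$

The block matrix $\begin{pmatrix}Q&K^\top\\K&Q'\end{pmatrix}$ is a sum of positive semidefinite rank-one matrices. It remains positive semidefinite when $Q$ is replaced by $\tilde A\succeq n\Gamma\succeq Q$. Its Schur complement gives $K\tilde A^{-1}K^\top\preceq Q'$, which proves (11). □

### D.2 Proof of Proposition 7

*Proof.* A coefficient with $J$ binary digits is a multiple of $2^{1-J}$ in $[-1,1)$. It can be written as

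$$\alpha^k=-2^{-J}+\sum_{j=1}^J2^{-j}y^{kj},\qquad y^{kj}\in\{-1,1\}.$$

For each pair $(k,j)$, run an independent copy of Algorithm 1 with $\eta=1/2$, vectors $2^{-j}z^k$, signs $y^{kj}$, and covariance $2^{-j}\Gamma_k$. Use the schedule $s(t)=\min\{1,a_j/\sqrt t\}$ with $a_j=4\kappa2^{-j}$. Then

$$V(s)\preceq4^{-j}\kappa\Gamma_k/a_j=\tfrac14\,2^{-j}\Gamma_k,\qquad C(s)\le2a_j\,\mathbb E\sqrt\tau.$$

Theorem 4 bounds this copy's work per group by

$$8\kappa2^{-j}\,\mathbb E\sqrt\tau+2\cdot2^{-j/2}n^{-1/2}\,\mathbb E\big[\tau\|z^k\|_{\Gamma_k^{-1}}\big].$$

Sharing executed prefixes between copies can only reduce work. Summing over $k$ and $j$, with $2\sum_{j\ge1}2^{-j/2}<5$, gives (12).

On a fixed batch, the outputs are independent Gaussians. Add them to the known vector $-2^{-J}\sum_{i,k}z_i^k$ and to independent $N(0,n2^{-J}\sum_k\Gamma_k)$ noise. The sum has the stated law. □
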